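# Sharp Critical Conditions of Unavoidable Subharmonic Oscillations for Buck Converters with Integral Action

Claude

*Autonomous unpublished manuscript*

**Abstract**

A critical condition is derived for subharmonic oscillation of each order $q$ in a latched trailing-edge buck converter with integral action, duty cycle $D$ and ramp slope $m_a$. The compensator may be nonlinear and of any order. Its periodic responses are assumed to depend continuously on the switching instants. Its output is assumed to approach the ramp while the switch is on, and to move with slope at least $m_1>0$ after a full cycle of on-time. Every nonzero pattern of turn-offs with period $q<\nu:=m_1/[(m_1+m_a)(1-D)]$ is then realized by a periodic orbit, whether or not the nominal orbit is stable. The slope rule of current mode control is therefore necessary for all such schemes. The bound is sharp: a second-order nonlinear regulator is constructed in which every trajectory converges to an orbit of order at most $\max(1,\nu)$. Without a ramp, a linear compensator can remove any finite set of orders above $\nu$. For RC-type loop gains with $D>1/2$ and at least one pole besides the integrator, the exact onset of order two is found in closed form. It comes strictly before the known period-doubling boundary.

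## I. Introduction

Fang [1], building on the harmonic balance analysis of [2], expressed the period-doubling boundary of a buck converter as a linear transform of its loop gain. The method was carried to other topologies in [3]. This condition is local. It tells when the nominal orbit has a multiplier $-1$, but not which other orbits exist.

The duty cycle $1/2$ recurs in these results. It is the limit for current mode control (CMC) without a ramp [4], and it bounds the stable range of $V^2$ control [5]. Yet the local boundary can be moved by compensation, for example with washout filters [6] or delayed feedback [7]. One might conclude that the limit belongs only to a few simple schemes.

Large-signal results have been of two kinds. Particular circuits have been studied in detail [8], and coexisting attractors have been found in them [9]. In particular, ideal CMC reduces to a skew tent map, whose periodic orbits are classical [10]. There are also sufficient conditions for global stability [11], [12]. No earlier result known to the author identifies the subharmonics that a whole class of compensators must have.

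Fang asked whether different control schemes share one form of critical condition. Four large-signal versions of that question are studied here:

1) Is there a critical condition for each order $q$ that holds for *every* scheme in a broad class?

2) Can all the *other* subharmonics, and chaos, be removed?

3) How is the condition read from the *loop gain*?

4) Is a converter on the stable side of the boundary in [1] *free* of subharmonics?

Sections II and III give the model and the assumptions. Section IV derives the general condition, and Section V proves that it is sharp. Sections VI and VII treat linear loops, Section VIII gives examples, and Section IX collects the answers.

## II. Brief Review of Converter Operation

Time is measured in clock periods, so cycle $n$ is $[n,n+1)$. Conduction is continuous, and $u(t)\in\{0,1\}$ is the switch state. Let $\sigma$ be the bottom level of the ramp minus the compensator output, and let $m_a\ge0$ be the ramp slope. In cycle $n$, the switch is on from time $n$ until the first $t$ with

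$$\sigma(t)+m_a(t-n)\ge0, \tag{1}$$

and is off for the rest of the cycle. Let $\tau_n\in[0,1]$ be the off-time. If (1) is never met, the turn-off is missed and $\tau_n=0$.

The *pattern* of a solution is the binary sequence with a 1 where $\tau_n>0$ and a 0 where $\tau_n=0$. The *order* of a periodic solution is the least period of $(\tau_n)$. A *subharmonic* has order at least two.

Integral action fixes the mean of $u$ at a value $D\in(0,1)$ on every periodic solution. With $\varepsilon:=1-D$, a $q$-periodic solution therefore satisfies

$$\tau_0+\dots+\tau_{q-1}=q\varepsilon. \tag{2}$$

In a linear loop, $\sigma=H(s)(u-D)$, where $H$ is the loop gain of [1] multiplied by the ramp amplitude. For a clock of period $q$, the critical ramp slope of [1] is

$$S_q(D)=\frac2q\,\mathbf{Re}\sum_{k=1}^\infty\Big[(1-e^{j2\pi kD})H\big(\tfrac{j2\pi k}{q}\big)-H\big(\tfrac{j2\pi(k-1/2)}{q}\big)\Big]. \tag{3}$$

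The period-doubling boundary is $m_a=S_1(D)$. By [1, Table I],

$$S_q=D-\tfrac12\ \text{ for }H=\frac1s,\qquad S_q=\frac{2-e^{qa\varepsilon}-e^{-qaD}}{2\sinh qa}\ \text{ for }H=\frac1{s+a}. \tag{4}$$

## III. Assumptions on the Control Scheme

Fix $q$ with $q\varepsilon<1$. Open the loop at the modulator. Drive the switch with any $q$-periodic sequence of off-times $\tau_n\ge0$ that satisfies (2).

**(A1) Periodic responses.** There is a family of $q$-periodic responses indexed by $\tau$ and by a number $\zeta\in[-Z,Z]$. The signal $\sigma(t;\tau,\zeta)$ is jointly continuous, and piecewise $C^1$ in $t$. Also, $\sigma>0$ for $\zeta=Z$ and $\sigma<-m_a$ for $\zeta=-Z$.

**(A2) Slopes.** In these responses, $\dot\sigma>-m_a$ while the switch is on. Once the switch has been on for a full clock period without interruption, $\dot\sigma\ge m_1$, where $m_1>0$.

The number $\zeta$ is the free constant of the integrator. The first part of (A2) excludes grazing, and a similar monotonicity condition is used in [12]. Some slope condition is needed, since otherwise a second clock-driven ramp could be hidden in $\sigma$. Linearity, finite order and stability are not assumed.

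Define

$$\nu:=\frac{m_1}{(m_1+m_a)(1-D)}. \tag{5}$$

Let $\mathcal R(D,m_1,m_a)$ be the class of schemes that satisfy (A1) and (A2) for every $q<\nu$.

## IV. Critical Condition for Order $q$

For an open-loop response, let

$$E_n:=\sigma(n+1-\tau_n)+m_a(1-\tau_n).$$

This is the left side of (1) at the end of the $n$th on-time.

**Lemma 1.** *Let $q\varepsilon<1$. Assume (A1) and the first inequality of (A2). Suppose that every response satisfies*

$$\tau_n=0\ \Longrightarrow\ E_{n+1}>E_n. \tag{6}$$

*Then every nonzero $q$-periodic pattern belongs to a $q$-periodic solution of the closed loop.*

*Proof.* Let $I\subset\mathbb Z/q\mathbb Z$ be the positions of the ones. For any $n$, let $n^+$ be the next position in $I$ after $n$. Let $\Delta_I$ be the simplex of nonnegative vectors $\tau$ that satisfy (2) and vanish outside $I$. Repeated use of (6) gives, on $\Delta_I$,

$$\tau_n=0\ \Longrightarrow\ E_{n^+}>E_n. \tag{7}$$

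On $\Delta_I\times[-Z,Z]$, define a continuous vector field $V$ by

$$V_{\tau_n}=E_{n^+}-E_n\quad(n\in I),\qquad V_\zeta=-\sum_{n\in I}E_n .$$

The components $V_{\tau_n}$ sum to zero, so $V$ preserves (2). It points strictly inward on each facet $\tau_n=0$ by (7), and on the facets $\zeta=\pm Z$ by (A1). By compactness, $\mathrm{id}+hV$ maps the polytope into itself for small $h>0$.

Brouwer's theorem gives a zero of $V$, which cannot lie on a facet. At this zero, $\tau_n>0$ for $n\in I$. The numbers $E_n$, $n\in I$, are equal and sum to zero, so they vanish. By (7), $E_n<0$ for $n\notin I$.

The left side of (1) is strictly increasing during the on-time of each cycle. For $n\in I$, it therefore first reaches zero at $n+1-\tau_n$. For $n\notin I$, it stays negative. The modulator thus reproduces the off-times that drive the response. ∎

**Theorem 1.** *Let $q<\nu$, that is,*

$$m_a<m_1\Big(\frac1{q(1-D)}-1\Big), \tag{8}$$

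*and assume (A1) and (A2) for this $q$. Then all $2^q-1$ nonzero $q$-periodic patterns occur. For $q\ge2$, there are at least*

$$N_q=\frac1q\sum_{d\mid q}\mu(q/d)\,2^d$$

*distinct subharmonic orbits of order $q$, where $\mu$ is the Möbius function.*

*Proof.* Condition (8) implies $q\varepsilon<1$. If $\tau_n=0$, the switch is on from $n$ to $n+2-\tau_{n+1}$. By (A2) and (2),

$$E_{n+1}-E_n\ge m_1(1-\tau_{n+1})-m_a\tau_{n+1}\ge m_1-(m_1+m_a)q\varepsilon>0 .$$

Lemma 1 applies. Up to shifts, there are $N_q$ binary patterns of least period $q$, and each gives a different orbit of order $q$. ∎

*Remarks:*

(a) Put $m_2=m_1D/(1-D)$. For $q=2$, condition (8) reads $m_a<(m_2-m_1)/2$, the classical instability condition of CMC [4]. Without a ramp, it reads $D>1-1/q$. For example, at $D=0.9$, every ramp-free scheme in the class has at least $N_2+\dots+N_9=125$ subharmonic orbits.

(b) In other topologies, the mean off-time depends on the waveform. Suppose (A1) and (A2) hold for all mean off-times in an interval $[\varepsilon_1,\varepsilon_2]$ with $\varepsilon_1>0$, once the mean regulation error $e$ is subtracted from the integrator input. Suppose $e$ is continuous, positive at $\varepsilon_1$ and negative at $\varepsilon_2$. Add the mean off-time as a coordinate, with field component $e$. The field is still inward, and $e=0$ at its zero. Theorem 1 then holds with $\varepsilon_2$ in place of $1-D$.

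(c) Suppose a duty limiter enforces $\tau_n\ge\tau_*$, where $\tau_*<\varepsilon$, and let a 1 in the pattern mean $\tau_n>\tau_*$. Assume (A1) for these off-times, with $\dot\sigma\ge m_1$ when on and $\dot\sigma\ge-m_{\rm off}$ when off, where $m_{\rm off}\ge0$. If $\tau_n=\tau_*$, then
$$E_{n+1}-E_n\ge m_1-(m_1+m_{\rm off})\tau_*-(m_1+m_a)q(\varepsilon-\tau_*).$$
When the right side is positive, the proof of Lemma 1 applies to $\tau_n-\tau_*$.

## V. A Regulator with No Other Orders

**Theorem 2.** *For every $D$, $m_1>0$ and $m_a\ge0$, the class $\mathcal R(D,m_1,m_a)$ contains a second-order nonlinear regulator in which every trajectory converges to a periodic orbit of order at most $Q:=\max(1,\lfloor\nu\rfloor)$.*

Together, Theorems 1 and 2 classify the unavoidable subharmonics. *For an integer $q\ge2$ with $q\ne\nu$, order $q$ occurs in every member of the class if and only if $q<\nu$.*

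### A. Construction

Scale $\sigma$ so that $m_1+m_a=1$, and write $c=m_1$. The states are $b$ and $\sigma\ge b$, with

$$\dot b=\kappa(u-D),\qquad 
\dot\sigma=\begin{cases}c,&u=1,\\ c-\Lambda,&u=0,\ \sigma>b,\\ \dot b,&u=0,\ \sigma=b.\end{cases} \tag{9}$$

This is ideal CMC, with sensed current $b$, plus a capacitor voltage $\sigma-b$. The capacitor charges while the switch is on and discharges toward zero while it is off.

Since $(Q+1)\varepsilon>c$, one can fix $\Lambda\ge2$ so large that $\eta:=\varepsilon\Lambda-c$ satisfies

$$(Q+1)\eta\ge\Lambda c+1. \tag{10}$$

Set

$$C=\Lambda^Q+1,\qquad \delta=\frac{\eta}{2C(C+2Q\eta)},\qquad \lambda=\kappa/\Lambda.$$

Choose $\kappa>0$ so small that $\kappa\varepsilon<c$, $\kappa D<\Lambda-c$, $\kappa Q\le\delta$ and $\lambda C\le1$. Then also $\lambda\le\min(\delta,1/2)$.

Away from the clamp, $\sigma-b$ changes at the rate $v=c-\Lambda(1-u)-\kappa(u-D)$. Under (2), the mean of $v$ is $-\eta<0$. Hence

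$$\sigma(t)=b(t)+\max_{t-q\le s\le t}\int_s^t v$$

is a periodic response. It satisfies (A1) with $\zeta=b(0)$. Assumption (A2) is immediate.

### B. Return Map

Let $x=-\sigma$ and $r=-b$ at a clock instant. The off-time $\tau(x)$ is $1-x$ clipped to $[0,1]$. One cycle gives

$$r'=r+\kappa(\tau(x)-\varepsilon),\qquad x'=\min(f(x),r'),\qquad f(x):=x-c+\Lambda\tau(x). \tag{11}$$

This is a tent map truncated at a moving level. Truncation at a fixed level is a standard tool for realizing prescribed sets of periods [13].

The map $f$ is $\Lambda$-Lipschitz. Also, $f(x)\ge1-c$ for $x\ge0$, and $f(x)>x$ for $x<0$. Its orbits are therefore bounded below.

Call a state with $x=r$ a *reset*. Until a reset occurs, summing (11) gives

$$r_k-r_0=\lambda(x_k-x_0-k\eta). \tag{12}$$

If no reset ever occurred, (12) would give $r_k-x_k\to-\infty$, which is impossible. So every trajectory has infinitely many resets.

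Start from a reset with value $r$, and put $\psi_k(r)=f^k(r)-r-k\eta$. By (12), the next reset occurs at the first $k=\ell(r)\ge1$ with

$$f^k(r)-r\ge-k\eta\lambda/(1-\lambda).$$

Its value is

$$R(r)=r+\lambda\psi_{\ell(r)}(r). \tag{13}$$

Note that $f^k(r)<r$ for $0<k<\ell(r)$. For $k\le Q$, both $f^k$ and $\psi_k$ are $C$-Lipschitz. Three facts are needed.

*(i) If $r\le D$, then $\ell(r)=1$ and $R(r)\ge r$.*

This holds because $\psi_1(r)=\Lambda(\tau(r)-\varepsilon)\ge0$.

*(ii) If $\ell=\ell(r)>Q$, then $\psi_\ell(r)<-1$.*

Here $r>D$ by (i), so $1-c\le f^{\ell-1}(r)<r$. The last off-time is thus at most $c$, and $f^\ell(r)<r+\Lambda c$. Now use (10).

*(iii) If $\ell=\ell(r)\le Q$ and $\psi_\ell(r)\ge-\eta/2$, then $\ell(R(r))=\ell$.*

Put $\tilde r=R(r)$, so that $|\tilde r-r|\le\kappa Q\le\delta$. Since $f^\ell(r)-r\ge\eta/2\ge C\delta$, one has $f^\ell(\tilde r)\ge\tilde r$. Hence $\ell(\tilde r)\le\ell$.

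Suppose $k=\ell(\tilde r)<\ell$. Then $f^k(\tilde r)-\tilde r\ge-2Q\eta\delta$, so

$$-(C+2Q\eta)\delta\le f^k(r)-r<0.$$

It follows that

$$f^\ell(r)\le f^{\ell-k}(r)+C(C+2Q\eta)\delta<r+\eta/2,$$

a contradiction.

### C. Proof of Theorem 2

Let $r^{(j)}$ be the successive reset values of a trajectory.

Suppose first that $\psi_\ell(r^{(j)})\ge0$ for some $j$, where $\ell=\ell(r^{(j)})$. Then $\ell\le Q$ by (ii), and the next return time is again $\ell$ by (iii). Moreover,

$$\psi_\ell(r^{(j+1)})\ge(1-\lambda C)\,\psi_\ell(r^{(j)})\ge0.$$

By induction, the reset values are nondecreasing from then on, with constant return time. They stay below $Q+1$, since from $r\ge Q+1$ the first $Q$ off-times vanish and $\psi_\ell(r)<0$.

Otherwise the reset values decrease forever, and they stay above $D$ by (i). Their increments tend to zero. By (13), (ii) and (iii), the return time is eventually a constant $\ell\le Q$.

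In both cases $r^{(j)}$ converges to some $r_*$. The map (11) is continuous, so its $\ell$th iterate fixes $(r_*,r_*)$, and the trajectory converges to that orbit. ∎

*Remarks:*

(a) For $3<\nu<4$, this regulator has order three but no higher order and no chaos. This is impossible for a continuous map of an interval.

(b) The count $N_q$ is also sharp. Ideal CMC has the clock map $x\mapsto x-c+\nu\tau(x)$. For $\nu>2$, its periodic orbits lie in $x\ge0$. On a pattern with $i\ge1$ ones, its $q$th iterate is affine with slope $(1-\nu)^i\ne1$. Each pattern thus has at most one $q$-periodic solution, and for $2\le q<\nu$ there are exactly $N_q$ orbits of order $q$.

## VI. Critical Condition in Terms of Loop Gain

Let $H$ be rational and strictly proper, with a pole at the origin and no other imaginary pole. Let $g_q$ be the $q$-periodic function with mean zero and Fourier coefficients $H(j2\pi k/q)/q$, $k\neq0$. The periodic responses are

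$$\sigma(t)=\zeta+\int_0^q g_q(s)\,u(t-s)\,ds, \tag{14}$$

so (A1) holds. Put $\varphi_q=-g_q'$ on $(0,q)$, extended continuously to the endpoints. While the switch is on,

$$\dot\sigma(t)=\int_0^q\varphi_q(s)\,\big(1-u(t-s)\big)\,ds. \tag{15}$$

The part of (3) that depends on $D$ is $-g_q(qD)$. Therefore $q\varphi_q(qD)=\partial S_q/\partial D$. The on-slope of every periodic waveform is thus governed by the *slope of the boundary curve of* [1], taken at a slower clock. Define

$$k_q^0=\min_{[0,q]}q\varphi_q,\qquad k_q=\min_{[1,q]}q\varphi_q .$$

**Corollary 1.** *Let $q\ge2$, $D>1-1/q$ and $\varepsilon k_q^0>-m_a$. If*

$$m_a<k_q\,(D-1+1/q), \tag{16}$$

*then all nonzero $q$-periodic patterns occur.*

*Proof.* The off-time in (15) has total length $q\varepsilon$. After a full period of on-time, it lies at lags $s\ge1$. So (A2) holds with $m_1=\varepsilon k_q$, which is positive by (16). With this $m_1$, condition (8) is (16). ∎

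The function $q\varphi_q(t)$ is linear in $H$. It equals $1$ for $1/s$, $\,t-q/2$ for $1/s^2$, and $qae^{-at}/(1-e^{-qa})$ for $1/(s+a)$. Table I follows by partial fractions, with the case labels of [1]. A positive gain multiplies both constants.

**Table I.** Constants in Corollary 1.

| Case | $H(s)$ | $k_q$ | $k_q^0$ |
|---|---|---|---|
| $\mathcal C_2$ (CMC) | $\frac1s$ | $1$ | $1$ |
| $\mathcal C_5$ (average CMC, type III) | $\frac1{s(1+s/a)}$ | $1-\frac{qae^{-a}}{1-e^{-qa}}$ | $1-\frac{qa}{1-e^{-qa}}$ |
| $\mathcal C_7$ ($V^2$ control) | $\frac{1+\theta s}{s^2}$ | $\theta+1-\frac q2$ | $\theta-\frac q2$ |
| $\mathcal C_8$ with $\theta a\ge1$ | $\frac{1+\theta s}{s(1+s/a)}$ | $1+\frac{(\theta a-1)qa}{e^{qa}-1}$ | $k_q$ |

The regulator (9) is nonlinear. Without a ramp, the threshold for each order is sharp among linear loops as well. Call $H$ *monotone* if its impulse response $g$ is nonincreasing with a limit $K>0$.

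**Theorem 3.** *(a) If $H$ is monotone, $q\ge2$ and $m_a<K(D-1+1/q)$, then all nonzero $q$-periodic patterns occur.*

*(b) Let $m_a=0$. For every $D$ and every integer $\bar q$, some rational monotone $H$ has no subharmonic of any order $q$ with $1/\varepsilon<q\le\bar q$.*

*Proof.* (a) One has $\varphi_q(t)=K/q-\sum_{i\ge0}g'(t+iq)\ge K/q$. Apply Corollary 1.

(b) *Choice of $H$.* Below, $q$ ranges over the integers in $(1/\varepsilon,\bar q]$. Fix $0<\delta<1$ with $q\varepsilon>1+q\delta$ for all such $q$. Put $M=\bar q+1$, and fix $\rho>0$ with

$$\bar q\rho\le1,\qquad \bar q^{\,2}\,2^{\bar q}(2/\delta)^M\rho<1. \tag{17}$$

Let $g_0(t)=\exp(-Ae^{\beta t})$, where $e^{\beta\delta/2}=M+1$. Then $g_0(t+\delta/2)=g_0(t)^{M+1}$. For large $A$, the sum $\hat g(t)=\sum_{i\ge0}g_0(t+iq)$ satisfies, on $[0,q]$,

$$0<\hat g<\rho,\qquad \hat g'<-\hat g,\qquad \hat g(t+\delta/2)<\hat g(t)^M\quad(t\le q-\delta/2). \tag{18}$$

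As a function of $e^{-t}$, the quantity $-e^tg_0'(t)$ is continuous and nonnegative on $[0,1]$. Approximate it uniformly by a positive polynomial $P$. Define $g$ by $g'=-e^{-t}P(e^{-t})$ and $g(\infty)=K>0$. The resulting $H$ is rational and monotone.

If $K$ and the approximation error are small, then $g_q$ plus a constant is $C^1$-close to $\hat g$. It therefore satisfies the strict inequalities (18) too. From now on, $\hat g$ denotes this function.

*Periodic solutions.* By (14), a $q$-periodic solution has $\sigma=Y-w$ for a constant $Y$, where

$$w(t)=\int_0^q\hat g(s)\,(1-u(t-s))\,ds>0.$$

While the switch is on, $w\ge Y$, and $\dot w\le-w$ by (18). When $\tau_n>0$, one has $w\le Y$ at time $n+1-\tau_n$. Hence $0<Y\le q\rho\le1$.

Suppose two off-times in one period are at least $\delta$, say $\tau_0$ and $\tau_p$ with $0<p<q$. Compare the solution with its shift by $p$ cycles, which has the same $Y$. Put $\Delta_n=|\tau_{n+p}-\tau_n|$ and $\Delta=\max_n\Delta_n$.

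Fix $1\le n\le q$ with $\Delta_n>0$, and let $t$ be the earlier of the two turn-off instants in cycle $n$. At time $t$, one solution has $w\le Y$. The other stays on for a further time $\Delta_n$, so it has $w\ge Ye^{\Delta_n}\ge Y(1+\Delta_n)$. Thus $Y\Delta_n$ is at most the integral of $\hat g$ over the lags at which the two switch signals differ.

Cycles $1,\dots,n-1$ contribute at most $\sum_{i=1}^{n-1}\Delta_i$. Earlier cycles contribute only at lags in $[t-1+\delta,\,q]$, on a set of length at most $q\Delta$. If this range is nonempty, both switches are off at all lags between $t-1$ and $t-1+\delta/2$. Then $Y\ge(\delta/2)\,\hat g(t-1+\delta/2)$, and (18) gives $\hat g\le(2Y/\delta)^M$ on the range. Therefore

$$Y\Delta_n\le\sum_{i=1}^{n-1}\Delta_i+q(2Y/\delta)^M\Delta,\qquad 1\le n\le q.$$

Induction on $n$ yields

$$\Delta\le(1+1/Y)^q\,q\,(2Y/\delta)^M\Delta\le q\,2^q(2/\delta)^M\,Y\Delta .$$

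By (17), $\Delta=0$, so the order is less than $q$.

An orbit of order $q$ consequently has at most one off-time per period that reaches $\delta$. Then $q\varepsilon\le1+q\delta$, contrary to the choice of $\delta$. ∎

## VII. Exact Conditions for RC-Type Loop Gains: Case $\mathcal C_8$ of Any Order

Consider

$$H(s)=\frac Ks+\sum_i\frac{h_i}{s+a_i},\qquad K>0,\ h_i>0, \tag{19}$$

with finitely many distinct $a_i>0$. For $q\ge2$ and $D>1-1/q$, define

$$G_q=K\Big(D-1+\frac1q\Big)+\sum_i h_i\,\frac{\big(e^{-a_i(q-1)}-e^{-a_iqD}\big)\big(1-e^{-a_iq\varepsilon}\big)}{a_iq\varepsilon\,(1-e^{-a_iq})}. \tag{20}$$

Like the transform of [1], this expression is linear in $H$. The *single-pulse* orbit is the $q$-periodic orbit with one turn-off per period.

**Theorem 4.** *Let $H$ be as in (19), with $q\ge2$ and $D>1-1/q$.*

*(a) If $m_a<G_q$, all nonzero $q$-periodic patterns occur. If $m_a>G_q$, the single-pulse orbit does not exist.*

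*(b) If $m_a>G_2$, there is no subharmonic of order two. If the sum in (19) is nonempty, then $G_2>\max(S_1,0)$.*

*(c) The orbit of order one is exponentially stable if and only if $m_a>S_1$. For $m_a<G_q$, the single-pulse orbit is exponentially stable if and only if $m_a>S_q$.*

*Proof.* (a) Here $\varphi_q$ is positive and nonincreasing, so $\dot\sigma>0$ while the switch is on. Let $\tau_n=0$. The switch is then on throughout $[n,n+2-q\varepsilon]$.

For $t\in[n+1,n+2-q\varepsilon]$, put $t'=t-n+q-2\in[q-1,qD]$. By periodicity, all off-time in (15) lies at lags at most $t'+q\varepsilon$. Hence

$$\dot\sigma(t)\ge\int_{t'}^{t'+q\varepsilon}\varphi_q(s)\,ds.$$

The integral of the right side over $t'\in[q-1,qD]$ is $q\varepsilon G_q$. Thus

$$E_{n+1}-E_n\ge q\varepsilon\,(G_q-m_a).$$

If $m_a<G_q$, Lemma 1 applies.

For the single pulse on $[0,qD]$, equality holds at $n=q-2$. If $m_a>G_q$, then $E_{q-1}=0$ forces $E_{q-2}>0$. The comparator would have tripped one cycle earlier, so this orbit does not exist.

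(b) An orbit of order two has on-times $D+x/2$ and $D-x/2$, with $0<x\le2\varepsilon$. They end at $t_0=D+x/2$ and $t_1=1+D-x/2$. The conditions $E_0\le0=E_1$ and (14) give

$$m_ax\le\sigma(t_1)-\sigma(t_0)=\int_{1-x}^{1+x}g_2(t)\,dt-\int_{D-x/2}^{D+x/2}\big(g_2(t)+g_2(t+1)\big)\,dt.$$

Divide by $x$. The term $1/s$ contributes $D-1/2$, and the term $1/(s+a)$ contributes

$$B(x)=\frac{\sinh(ax/2)}{ax/2}\cdot\frac{2\cosh(ax/2)-e^{a\varepsilon}-e^{-aD}}{2\sinh a}.$$

Both factors increase strictly with $x$, and the first is positive. At $x=2\varepsilon$, the numerator of the second is $e^{-a\varepsilon}-e^{-aD}>0$. Hence $B(x)<B(2\varepsilon)$ for $0\le x<2\varepsilon$.

The value $B(2\varepsilon)$ is the coefficient of $h_i$ in $G_2$, so $m_a\le G_2$. By (4), $B(0)$ is the corresponding coefficient in $S_1$, which proves the second claim.

(c) Allow $q=1$, for which Lemma 1 gives the orbit. Nearby trajectories have one transversal turn-off in every $q$ cycles.

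Put $h_0=K$, $a_0=0$ and $z_i=e^{-qa_i}$. Use the states $\dot x_i=-a_ix_i+u-D$, so that $\sigma=\sum_{i\ge0}h_ix_i$. Just before the turn-off, the left side of (1) has slope

$$\Sigma=m_a+K\varepsilon+\sum_{i\ge1}h_i\frac{e^{-qa_iD}-z_i}{1-z_i}>0.$$

A deviation $\xi$ delays the turn-off by $-\sum_ih_i\xi_i/\Sigma$. This delay is added to each $\xi_i$, which is then multiplied by $z_i$. The multipliers are therefore the zeros of

$$\chi(z)=\Sigma+\sum_{i\ge0}\frac{h_iz_i}{z-z_i}.$$

The function $\chi$ decreases between its poles. One zero lies between each pair of consecutive $z_i$, hence in $(0,1)$. The remaining zero lies below $\min z_i$, and it exceeds $-1$ exactly when $\chi(-1)>0$. By (4), $\chi(-1)=m_a-S_q$. ∎

## VIII. Examples

The numbers below are evaluations of (4) and (20).

**Example 1.** (*No period doubling at any gain, but a stable subharmonic above a small gain.*) Take the $RL$ circuit of [1, Example 1], with a time constant of one clock period, a 10 V source and $m_a=1$. Use the compensator $k_p(1+0.1/s)$ and a 6 V reference. Then $D=0.6$ and

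$$H=k_p\Big(\frac1s+\frac9{s+1}\Big).$$

One finds $S_1\approx-0.056k_p$, $S_2\approx-0.554k_p$ and $G_2\approx0.578k_p$. The nominal orbit is stable for every $k_p>0$. By Theorem 4, a stable subharmonic of order two coexists with it for all $k_p>1/0.578\approx1.73$. □

**Example 2.** (*Replacing the ramp by a washout filter.*) Let $m_a=0$ and $D=0.7$. Add to the sensed current of CMC a high-pass copy of itself, so that $H=1/s+25/(s+3)$.

Then $S_1\approx-0.53$, and the filter has stabilized the nominal orbit. However, orders two and three are still present, since $3<1/\varepsilon$. Also $S_2\approx-0.05$, so the filter has stabilized the single-pulse orbit of order two as well. □

**Example 3.** (*Delayed feedback.*) Let $\dot z=u-D$ and

$$\sigma(t)=z(t)+k_d\,[z(t)-z(t-1)],\qquad k_d\ge0.$$

While the switch is on, $\dot\sigma=\varepsilon+k_d(1-u(t-1))\ge\varepsilon$. Theorem 1 applies with $m_1=\varepsilon$. For every $k_d$, all nonzero patterns with period $q<1/(\varepsilon+m_a)$ remain, exactly as without the delayed term. □

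## IX. Conclusion

The four questions have the following answers.

1) Under (A1) and (A2), all nonzero patterns of period $q$ occur when $q(1-D)<m_1/(m_1+m_a)$. The slope rule of CMC is the case $q=2$, and no compensator in the class escapes it.

2) Every larger order, and chaos, can be removed at once by the nonlinear regulator (9). Without a ramp, any finite set of larger orders can be removed by a linear compensator.

3) For a linear loop, Corollary 1 reads a sufficient condition from the slope of the boundary curve of [1] at a $q$ times slower clock. For RC-type loops, $m_a=G_q$ is the exact threshold for all patterns of period $q$ to be present.

4) Not in general. For $D>1/2$, every RC-type loop with a pole besides the integrator has a range of ramp slopes in which a stable nominal orbit coexists with a subharmonic of order two.

The forced orbits need not be stable, and their stability is decided here only for the orbits in Theorem 4(c). It remains open whether a single linear compensator can remove all orders above $\nu$.
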